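\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{From Concentrated to Pure Differential Privacy\\ with Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zhou, Ligett and Wasserman obtained pure differential privacy for a random
projection, on a restricted class of databases, by discarding its rare outputs.
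They conjectured that this device works much more widely. We show that it works
for every mechanism with concentrated differential privacy (zCDP), and on all
databases, once the data have been compressed by a random selection of rows.
A mechanism that is $\rho$-zCDP on $m$ records, with $\rho\le1$, can be
simulated to any fixed accuracy in total variation by a purely
$\eps$-differentially private mechanism on $O((\rho m^2+m\log m)/\eps)$ records.
The bound does not depend on the task, the data domain or the dimension of the
output, and its quadratic term is optimal. For other relaxations of privacy we
determine the cost up to a logarithmic factor in $m$, and show that finding a
frequent item is the hardest case. The general procedure takes exponential time.
For adaptive compositions of Gaussian sums, such as noisy gradient descent, we
give a polynomial time version.
\end{abstract}

\section{Introduction}
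\label{sec:intro}

Many private algorithms in statistical learning add Gaussian noise, and so
satisfy only a relaxed form of differential privacy. On some rare outputs, the
likelihood ratio between neighboring databases is arbitrarily large. The
original, \emph{pure}, definition~\cite{DMNS06} bounds this ratio on every
output. Pure algorithms are usually designed one task at a time. We ask how many
more records it takes to make an arbitrary private algorithm pure while keeping
the distribution of its output.

Zhou, Ligett and Wasserman~\cite{ZLW09} met this problem when they studied the
compression $X\mapsto\Phi X$ of a database by a Gaussian matrix. They threw away
atypical outputs and drew new ones. This gave a pure guarantee among databases
whose covariance matrices are close to a common reference. They conjectured,
informally, that rare events can be removed in this way for many other
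mechanisms. We give the conjecture a precise form and prove it.

Our construction starts from any mechanism $A$ on $m$ records. Given $n=mk$
records, it selects one at random from each of $m$ blocks and runs $A$ on the
selection. It keeps the output with a probability that depends on the database,
and otherwise starts again. The result is $\eps$-differentially private whatever
$A$ is. We prove that if $A$ satisfies concentrated differential privacy with
parameter at most one, then little is thrown away as soon as
\[
n\ \ge\ C\,m^2/\eps .
\]
Concentrated and pure privacy are therefore quadratically related for
\emph{every} statistical task, including sampling and the generation of
synthetic data. For instance, suppose that a model is trained by noisy gradient
descent on $m$ independent examples. Nearly the same distribution of weights can
be produced under pure privacy from $O(m^2/\eps)$ examples, whatever the number
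of weights or of iterations. Without compression, truncation gives no bound that
is independent of the dimension.

The key step is a form of privacy amplification by sampling that is linear in
the privacy loss. The usual bound turns a loss of $K$ into about $e^K/k$. On
groups of up to $m$ records, a concentrated mechanism can lose $K\approx m$ per
record, so that bound would need an exponentially large $k$. But the usual bound
is attained at outputs that reveal which records were selected. After a typical
output, each record still has posterior probability about $1/k$ of having been
selected. Deleting a set $R$ of records then affects about $|R|/k$ selected
records on average. Jensen's inequality bounds the loss by about $K|R|/k$, for
all sets $R$ at once, and this is what truncation needs.

Earlier work is discussed in Section~\ref{sec:related}, and
Section~\ref{sec:defs} contains the definitions. Section~\ref{sec:results}
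describes the model and states the results. Section~\ref{sec:trunc} gives the
procedures, and Section~\ref{sec:zcdp} derives the quadratic bound from them.
The remaining proofs are in the Appendix.

\subsection{Related Work}
\label{sec:related}

The closest result is due to Bun and Steinke~\cite{BS16}. They prove a quadratic
relation between concentrated and pure privacy for linear queries, with error
measured in a norm. Their proof builds a small net of answers and runs the
exponential mechanism on it. It relies on the structure of that task, and it
preserves accuracy but not the output distribution.

For arbitrary tasks, the best route we know of passes through replicability.
Bun et al.~\cite{BGH23} turn an approximately private algorithm on $m$ records
into a replicable one on $\tilde O(m^2)$ records. If there are $M$ possible
outputs, a private vote among independent runs then gives pure privacy with
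$\tilde O(m^2\ln M/\eps)$ records. We remove the factor $\ln M$ under
concentrated privacy, and one factor of $m$ under approximate privacy.
Lin et al.~\cite{LWMW25} purify by randomized post-processing, which is
efficient but needs $\ln(1/\delta)$ to grow with the dimension of the output.
In the local model, purification is essentially free~\cite{BNS18}. Pure
algorithms for particular tasks have advanced quickly, for example for mean
estimation~\cite{HKM22} and query release~\cite{Nik23,Fit26,Zou26,PPS26}; on
those tasks they can be better than any general conversion. Gaussian compression
itself has been analyzed under relaxed privacy in~\cite{BBDS12,LSS26}.

Several of our ingredients are borrowed. Discarding and renormalizing is
from~\cite{ZLW09}, and stopping the retries at a geometric time is
from~\cite{LT19}. Amplification by sampling appears in~\cite{KLNRS11,BBG18}.
That sampling can upgrade a weaker guarantee to differential privacy was shown
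in~\cite{LQS12,GHLP12}. Our truncated density is the standard Lipschitz
extension of a monotone function~\cite{RS16}, applied to a log-density, and
extensions of private densities appear in~\cite{BCSZ18}. Stability of typical
samples under deletions is used in~\cite{GKK23} to obtain approximate user-level
privacy. The lower bounds are packing arguments~\cite{HT10}. The new ingredient
is the bound on the truncated mass in Theorem~\ref{thm:trunc}.

\section{Definitions and preliminaries}
\label{sec:defs}

Records belong to a set $\D$. Two databases in $\D^m$ are \emph{neighbors} if
they differ in at most one position. A mechanism $A$ assigns to each
$S\in\D^m$ a probability measure $P_S$. We assume that these measures have
densities $f_S(z)$, jointly measurable in $(S,z)$, with respect to a common
measure, which we omit from integrals.

\begin{definition}[\textsc{Differential Privacy}~\cite{DMNS06}]
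$A$ is $(\eps,\delta)$-DP if $P_S(E)\le e^\eps P_{S'}(E)+\delta$ for all
neighbors $S,S'$ and all events $E$. When $\delta=0$ we call it $\eps$-DP, or
pure.
\end{definition}

\begin{definition}[\textsc{Concentrated Privacy}~\cite{BS16}]
$A$ is $\rho$-zCDP if
$\int f_S^{\lambda+1}f_{S'}^{-\lambda}\le e^{\lambda(\lambda+1)\rho}$ for all
neighbors $S,S'$ and all $\lambda>0$.
\end{definition}

We use two facts from~\cite{BS16}. Adding $N(0,\sigma^2I)$ to a statistic of
Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Also, if $A$ is
$\rho$-zCDP and $S,S'$ differ in at most $j$ positions, then the defining
inequality holds with $\rho j^2$ in place of $\rho$. In particular,
\begin{equation}
\label{eq:group}
\int f_S^2/f_{S'}\ \le\ e^{2\rho j^2}.
\end{equation}

The next definition treats all the usual relaxations together. It is a form of
the testing formulation in~\cite{DRS22}.

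\begin{definition}[\textsc{Privacy Curve}]
A \emph{curve} is a concave nondecreasing function $\varphi:[0,1]\to[0,1]$ with
$\varphi(t)\ge\min\{2t,1\}$. The mechanism $A$ is $\varphi$-private if
$P_S(E)\le\varphi(P_{S'}(E))$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

The lower bound on $\varphi$ fixes the scale: it says that every $(\ln2)$-DP
mechanism is allowed.

\medskip\noindent\textbf{Notation:}
Fix any record $\circ\in\D$ and call it the \emph{blank}. For
$T\subseteq[m]$, let $S^T$ be $S$ with blanks in the positions $T$. We write
$\varphi^{(j)}$ for the $j$-fold iterate of $\varphi$, and $\TV$ for total
variation distance. For a distribution $\mu$ on $\D$, let $A(\mu^m)$ be the law
of $A(S)$ when $S\sim\mu^m$. Throughout, $\eps\in(0,1]$, $\gamma\in(0,1)$, and
\[
\beta=\gamma/13,\qquad L=\ln(2m/\beta).
\]

\begin{definition}[\textsc{Simulation}]
A mechanism $B$ on $n$ records \emph{simulates $A$ within $\gamma$} if
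$\TV(B(\mu^n),A(\mu^m))\le\gamma$ for every distribution $\mu$.
\end{definition}

Such a $B$ solves every statistical task that $A$ solves, with failure
probability larger by at most $\gamma$. Our last definition involves only
typical data, in the spirit of the distributional privacy of~\cite{ZLW09}.

\begin{definition}[\textsc{Distributional Stability}]
\label{def:stable}
Let $S\sim\mu^m$, and let $S^{(b)}$ be $S$ with its $b$th record redrawn from
$\mu$. The mechanism $A$ is \emph{$(K,\delta)$-stable under $\mu$} if, for all
$b\in[m]$ and $T\subseteq[m]$,
\[
\E\int(f_S-e f_{S^{(b)}})_+\le\delta
\qquad\text{and}\qquad
\E\int f_S^2/f_{S^T}\le e^{K|T|}.
\]
\end{definition}

\section{Probability model and summary of results}
\label{sec:results}

Let $n=mk$, and split the positions of $X\in\D^n$ into $m$ blocks of size $k$.
Let $\Phi$ select one position uniformly from each block, independently, and
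write $\Phi X\in\D^m$ for the selected records. If $X\sim\mu^n$, then
$\Phi X\sim\mu^m$. Hence $B$ simulates $A$ within $\gamma$ whenever
\begin{equation}
\label{eq:every}
\TV\big(B(X),A(\Phi X)\big)\le\gamma\qquad\text{for every }X\in\D^n .
\end{equation}
In the first three theorems, $B$ is the mechanism constructed from $A$ in
Section~\ref{sec:trunc}. Our main result is proved in Section~\ref{sec:zcdp}.

\begin{theorem}
\label{thm:zcdp}
Let $0<\rho\le1$.
\begin{enumerate}
\item[(a)] For every $\rho$-zCDP mechanism $A$ on $m$ records, there is an
$\eps$-DP mechanism $B$ satisfying~\eqref{eq:every} with
\[
n=O\left(\frac{\rho m^2+mL}{\eps}\right).
\]
The implied constant depends only on $\gamma$, and it is absolute if
$\rho\le1/L$.
\item[(b)] If $\rho m^2\ge24$, some $\rho$-zCDP mechanism on $m$ records cannot
be simulated within $1/4$ by any $\eps$-DP mechanism on fewer than
$\rho m^2/(8\eps)$ records.
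\end{enumerate}
\end{theorem}

For fixed $\gamma\le1/4$ and $\rho m\ge L$, the two bounds agree up to a
constant factor.

Now fix a curve $\varphi$ and a bound $M\ge2^{10}$ on the number of outputs.
Here $M$ is an integer, or $M=\infty$ if there is no restriction. Define
\[
H(j)=\ln\sup\big\{r\in\mathbb N:\ r\le M,\ \varphi^{(j)}(1/r)\ge\tfrac12\big\},
\qquad
N(m)=m\max_{1\le j\le m}\frac{H(j)}{j}.
\]
Roughly, $e^{H(j)}$ is the size of the largest domain in which a
$\varphi$-private mechanism can find an item held by $j$ people. A pure
mechanism needs about $mH(j)/(j\eps)$ records to find an item of frequency $j/m$
in that domain. The next theorem says that no task is harder to purify than this
one, up to a logarithmic factor in $m$. It is proved in
Section~\ref{app:curve}, together with its corollary.

\begin{theorem}
\label{thm:curve}
Let $\ell=\lceil2L\rceil$.
\begin{enumerate}
\item[(a)] Suppose that $\varphi(t)\le et+\beta/m$ for all $t$, and that
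$N(\ell m)<\infty$. For every $\varphi$-private $A$ on $m$ records with at most
$M$ outputs, there is an $\eps$-DP mechanism $B$ satisfying~\eqref{eq:every}
with $n=O(N(\ell m)/\eps)$. The implied constant is absolute.
\item[(b)] For every $n<N(m)/(20\eps)$, some $\varphi$-private mechanism on
$150m$ records with at most $M$ outputs cannot be simulated within $1/10$ by any
$\eps$-DP mechanism on $n$ records.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:approx}
Let $0<\delta\le\beta/m$. Every $(1,\delta)$-DP mechanism on $m$ records with at
most $M<\infty$ outputs is simulated within $\gamma$ by an $\eps$-DP mechanism on
\[
n=O\left(\frac{mL}{\eps}\Big(1+\frac{\ln M}{\ln(1/\delta)}\Big)\right)
\]
records. For $\gamma\le1/10$ and $m\ge150(\ln(1/\delta)+3)$, this is optimal up
to the factor $L$.
\end{corollary}

The original mechanism need not be private on worst-case inputs at all. The
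proof of the next theorem is in Section~\ref{app:stable}.

\begin{theorem}
\label{thm:stable}
For every $A$ on $m$ records and every $K\ge1$, there is an $\eps$-DP mechanism
$B$ on $n=O(m(K+L)/\eps)$ records with the following property:
$\TV(B(\mu^n),A(\mu^m))\le\gamma$ for each $\mu$ under which $A$ is
$(K,\beta/m)$-stable.
\end{theorem}

Conversely, a $1$-DP mechanism is $(1,0)$-stable under every $\mu$. So the
sample complexity of any task under $1$-DP equals the least value of $mK$ among
the stable algorithms that solve it, up to a factor $O(L)$ and an additive
$\gamma$ in the failure probability.

We turn to computation. A \emph{Gaussian algorithm} runs for $\tau$ rounds. On
the records indexed by a set $I$, round $t$ produces
\[
z_t=\sum_{i\in I}v_t(x_i;z_1,\dots,z_{t-1})+\xi_t ,
\]
where the coordinates of the noise vectors $\xi_t$ are independent
$N(0,\sigma^2)$. The maps $v_t$ are arbitrary, are fixed in advance, and take
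values in Euclidean spaces. In noisy gradient descent, $v_t$ is the gradient at
the current iterate. For a transcript $z=(z_1,\dots,z_\tau)$, let $V_i$ be the
concatenation of the $\tau$ vectors belonging to $x_i$, and let
\[
G_I=\big(\langle V_i,V_j\rangle/\sigma^2\big)_{i,j\in I}.
\]
The following theorem is proved in Section~\ref{app:gauss}.

\begin{theorem}
\label{thm:gauss}
Let $I$ contain each $i\in[n]$ independently with probability $q_0=\eps/50$, and
run a Gaussian algorithm on $I$. Let $\eta(X)$ be the probability that
\[
\|G_I\|_2>1\qquad\text{or}\qquad \max_{i\in I}(G_I)_{ii}>\frac1{2\ln(n/\beta)} .
\]
Procedure~\ref{proc:gauss} is $\eps$-DP, and on every $X$ its output is within
$\eta(X)+2\beta$ of this transcript in total variation. It makes at most
$1/\beta$ runs of the algorithm in expectation. After each run it forms $G_I$
and $|I|$ further inner products, and does $O(n^3)$ more arithmetic operations.
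\end{theorem}

As an illustration, take $\tau$ adaptive queries with values in $[-1,1]$, and
set $\sigma^2=\max\{2\tau\ln(n/\beta),\Lambda q_0n\}$. Then $\eta(X)$ is small
whenever the second moment matrix $(q_0n)^{-1}\sum_{i\in I}V_iV_i^T$ is likely
to have norm at most $\Lambda$. After division by $q_0n$, the noise in each
answer has standard deviation
\[
O\left(\frac{\sqrt{\tau\ln(n/\beta)}}{\eps n}+\sqrt{\frac{\Lambda}{\eps n}}\right).
\]
The first term is the rate of advanced composition~\cite{DRV10}, here under pure
privacy. Some second term is unavoidable, since $\tau$ worst-case queries need
$n=\Omega(\tau/\eps)$~\cite{HT10}.

Finally, the compression step cannot be dropped. The following example is
verified in Section~\ref{app:example}.

\begin{example}
\label{ex:nocompress}
Let $A$ add $N(0,\sigma^2I_d)$ to the sum of $m$ vectors from the unit ball of
$\mathbb R^d$. Remove mass at most $1/2$ from each $P_S$, in any way, and
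renormalize. If the result is $\eps'$-DP, then
$\eps'\ge\sqrt{d-1}/\sigma-\ln2$.
\end{example}

\section{Pure privacy by truncation of the compressed output}
\label{sec:trunc}

We first modify $\Phi$ slightly, so that no record is needed with certainty.

\begin{procedure}[\textsc{Compression}]
\label{proc:compress}
Let $\theta=e^{-2L}$ and $q=(1-\theta)/k$. Draw $J=(J_1,\dots,J_m)$ with
independent entries: $J_b$ equals each position in block $b$ with probability
$q$, and is blank with probability $\theta$. Let $X_J\in\D^m$ consist of the
selected records, with $\circ$ wherever $J$ is blank. Draw $Z\sim A(X_J)$.
\end{procedure}

Note that $m^2\theta\le\beta$. Let $\pi$ be the law of $J$, and identify $J$
with its set of selected positions. For $R\subseteq[n]$ put
\[
F_{X,R}(z)=\sum_{J:\,J\cap R=\emptyset}\pi(J)f_{X_J}(z).
\]
Thus $F_X=F_{X,\emptyset}$ is the density of $Z$. The ratio
$F_{X,R}(z)/F_X(z)$ is the posterior probability that no record in $R$ was used.

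\begin{procedure}[\textsc{Truncation}]
\label{proc:trunc}
Accept the output $Z=z$ with probability $g_X(z)/F_X(z)$, where
\begin{equation}
\label{eq:g}
g_X(z)=\min_{R\subseteq[n]}e^{\eps|R|/2}F_{X,R}(z).
\end{equation}
\end{procedure}

An output is therefore at risk only if some small set of records was almost
certainly needed to produce it. We call one draw followed by its acceptance test
a \emph{trial}.

\begin{procedure}[\textsc{Renormalization}]
\label{proc:renorm}
Fix $s\in[0,1)$. Repeat independent trials and release the first accepted
output. Before each trial, stop with probability $s$ and release a failure
symbol. Rejected outputs and the number of trials are not released.
\end{procedure}

The mechanism $B$ consists of
Procedures~\ref{proc:compress}--\ref{proc:renorm} with $s=0$. The three
statements that follow are proved in Section~\ref{app:trunc}. The first applies
to trials of any kind.

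\begin{lemma}
\label{lem:renorm}
Suppose that a trial draws from a density $F_X$, and that its accepted outputs
have sub-density $g_X\le F_X$, of mass $a_X$. Suppose that $s+a_X>0$ and that
$g_X\le e^{\eps/2}g_{X'}$ for all neighbors. Then Procedure~\ref{proc:renorm} is
$\eps$-DP, and its output is within $s+1-a_X$ of $F_X$ in total variation.
\end{lemma}

For a fixed $X$, compare the posterior and prior probabilities of selection:
\[
u_i(z)=\frac{\Prob[i\in J\mid Z=z]}{q},\qquad U_b=u_{J_b}(Z),
\]
with $U_b=0$ if $J_b$ is blank. Privacy for single records keeps these ratios
small.

\begin{lemma}
\label{lem:post}
Fix $X$ and $b\in[m]$.
\begin{enumerate}
\item[(a)] If $A$ is $\rho$-zCDP, then
$\E\,U_b^\lambda\le e^{\lambda(\lambda+1)\rho}$ for all $\lambda>0$.
\item[(b)] Let $S'$ and $S''$ agree with $X_J$ outside position $b$, and let
them hold two independent uniform draws from block $b$ in that position. Then,
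for any $A$,
\[
\Prob[U_b>4e]\le2\,\E\int(f_{S'}-ef_{S''})_+ .
\]
\end{enumerate}
\end{lemma}

Here is the main result of this section.

\begin{theorem}
\label{thm:trunc}
For every $A$ and every $k$, the mechanism $B$ is $\eps$-DP. Fix $X$ and
$\kappa>0$, and write $S=X_J$. Let $\good$ be the event that $J$ has no blank
and
\begin{equation}
\label{eq:good}
\ln\frac{f_S(Z)}{f_{S^T}(Z)}+2L|T|\ \le\ \kappa\sum_{b\in T}\frac1{U_b}
\qquad\text{for all }T\subseteq[m].
\end{equation}
If $k\ge4\kappa/\eps$, then
$\TV(B(X),A(\Phi X))\le2\,\Prob[\good^c]+\beta$.
\end{theorem}

\begin{remark}
\label{rem:union}
To verify~\eqref{eq:good}, we allow each nonempty $T$ a failure probability of
$e^{-L|T|}$. These probabilities sum to $(1+\beta/(2m))^m-1\le\beta$.
\end{remark}

Evaluating~\eqref{eq:g} directly takes exponential time. For Gaussian algorithms
it can be replaced by a concave program.

\begin{procedure}[\textsc{Truncation for Gaussian Algorithms}]
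\label{proc:gauss}
Apply Procedure~\ref{proc:renorm} with $s=\beta$ to the following trial. Draw
$I$ and the transcript $z$ as in Theorem~\ref{thm:gauss}. Reject if
$\|G_I\|_2>1$. Otherwise put
$h_i=\langle V_i,\,z-\sum_{j\in I}V_j\rangle/\sigma^2$ and
\begin{equation}
\label{eq:qp}
\Psi_I=\max_{y\in[0,1]^I}
\Big\{h^Ty+\tfrac12y^TG_Iy-\sum_{i\in I}(y_i+y_i^2)\Big\}.
\end{equation}
Compute a number $\hat\Psi\ge0$ with $\Psi_I-1\le\hat\Psi\le\Psi_I$, and accept
$z$ with probability $e^{-\hat\Psi}$.
\end{procedure}

\begin{remark}
Both constructions are non-interactive. The queries may be adaptive, but nothing
is released until a whole run has been accepted. We do not know an efficient
version of Theorem~\ref{thm:zcdp} for general mechanisms.
\end{remark}

\section{Proof of Theorem~\ref{thm:zcdp}}
\label{sec:zcdp}

\begin{proof}[Proof of (a)]
Fix $X$. For $t\ge\rho$, put $c(t)=\exp(\rho+2\sqrt{\rho t})$ and
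$\lambda=\sqrt{t/\rho}\ge1$. By Markov's inequality, any nonnegative $U$ with
$\E\,U^\lambda\le e^{\lambda(\lambda+1)\rho}$ satisfies
\[
\Prob[U>c(t)]\le\exp\big(\lambda^2\rho-2\lambda\sqrt{\rho t}\big)=e^{-t}.
\]
By Lemma~\ref{lem:post}(a) this applies to each $U_b$. By convexity it also
applies to their average. So, except with probability $\beta+me^{-L}\le2\beta$,
\begin{equation}
\label{eq:U}
\sum_bU_b\le m\,c(\ln(1/\beta))\qquad\text{and}\qquad\max_bU_b\le c(L).
\end{equation}

Next condition on $J$. By~\eqref{eq:group} and Markov's inequality, for each $T$
the bound
\[
\ln\frac{f_S(Z)}{f_{S^T}(Z)}\le2\rho|T|^2+L|T|
\]
fails with probability at most $e^{-L|T|}$. By Remark~\ref{rem:union}, it holds
for all $T$ except with probability $\beta$. Also, $J$ has a blank with
probability at most $\beta$.

Suppose that none of these failures occurs. The left side of~\eqref{eq:good} is
then at most $2\rho|T|^2+3L|T|$. Moreover
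\[
|T|^2\le\Big(\sum_bU_b\Big)\sum_{b\in T}\frac1{U_b},
\qquad
|T|\le\Big(\max_bU_b\Big)\sum_{b\in T}\frac1{U_b},
\]
where the first inequality is Cauchy--Schwarz. By~\eqref{eq:U}, condition
\eqref{eq:good} holds with
\[
\kappa=2\rho m\,c(\ln(1/\beta))+3L\,c(L).
\]
Hence $\Prob[\good^c]\le4\beta$. With $k=\lceil4\kappa/\eps\rceil$,
Theorem~\ref{thm:trunc} gives~\eqref{eq:every}, because $9\beta\le\gamma$.

It remains to bound $\kappa$. If $\rho\le1/L$, both values of $c$ are at most
$e^3$. If $1/L<\rho\le1$, then $c(\ln(1/\beta))$ is bounded in terms of
$\gamma$, and
\[
L\,c(L)\le\rho L^2e^{1+2\sqrt L}=O(\rho e^L)=O(\rho m/\beta).
\]
In both cases $\kappa=O(\rho m+L)$, with the stated dependence of the constant.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\D=[r]$, where $r=\lfloor e^{\rho m^2/4}/4\rfloor$. Let $A$ add
$N(0,I_r/\rho)$ to the histogram of $S$ and output the index of the largest
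coordinate. The histogram has sensitivity $\sqrt2$, so $A$ is $\rho$-zCDP. If
all records equal $x$, then $A$ outputs $x$ except with probability at most
\[
r\,\Prob[N(0,2/\rho)\ge m]\le re^{-\rho m^2/4}\le1/4 .
\]
A simulator within $1/4$ must therefore output $x$ on $(x,\dots,x)$ with
probability at least $1/2$. If it is $\eps$-DP, then on any one fixed database
it outputs each $x$ with probability at least $e^{-\eps n}/2$. Summing over $x$,
\[
\eps n\ge\ln(r/2)\ge\rho m^2/4-\ln16\ge\rho m^2/8 .\qedhere
\]
\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lem:renorm} and~\ref{lem:post} and
Theorem~\ref{thm:trunc}}
\label{app:trunc}

\begin{proof}[Proof of Lemma~\ref{lem:renorm}]
Put $D_X=s+(1-s)a_X\in(0,1]$. Summing a geometric series shows that the output
has density $(1-s)g_X/D_X$, and that the failure symbol has probability $s/D_X$.
Between neighbors, each of $g_X$ and $D_X$ changes by a factor of at most
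$e^{\eps/2}$. This proves privacy. Both the output density and $F_X$ dominate
$(1-s)g_X$, so their distance is at most $1-(1-s)a_X\le s+1-a_X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
For $i$ in block $b$, let $S_i$ be $X_J$ with $x_i$ in position $b$. Then
$F^{(i)}=\E f_{S_i}$ is the density of $Z$ given $J_b=i$, and
$u_i=F^{(i)}/F_X$ by Bayes' rule.

(a) The function $(x,y)\mapsto x^{\lambda+1}y^{-\lambda}$ is jointly convex, and
$S_i$ and $X_J$ are neighbors. Hence
\[
\E[U_b^\lambda\mid J_b=i]=\int(F^{(i)})^{\lambda+1}F_X^{-\lambda}
\le\E\int f_{S_i}^{\lambda+1}f_{X_J}^{-\lambda}\le e^{\lambda(\lambda+1)\rho}.
\]

(b) Let $\bar F=\E f_{S''}$, so that $F_X\ge(1-\theta)\bar F\ge\bar F/2$.
Wherever $u_i>4e$ we have $F^{(i)}>2e\bar F$, and therefore
$F^{(i)}\le2(F^{(i)}-e\bar F)$. By convexity of the positive part,
\[
\Prob[U_b>4e\mid J_b=i]\le2\int(F^{(i)}-e\bar F)_+
\le2\,\E\int(f_{S_i}-ef_{S''})_+ .
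\]
In both parts we finish by averaging over $J_b$; a blank contributes zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
\emph{Privacy.}
Let $X$ and $X'$ differ at position $i$. For every $R$,
\[
F_{X,R\cup\{i\}}=F_{X',R\cup\{i\}}\le F_{X',R}.
\]
Multiplying by $e^{\eps(|R|+1)/2}$ and minimizing over $R$ gives
$g_X\le e^{\eps/2}g_{X'}$. The selection consisting only of blanks avoids every
$R$, so $a_X\ge\theta^m>0$. Lemma~\ref{lem:renorm} now shows that $B$ is
$\eps$-DP.

\emph{Truncated mass.}
Fix $z$ with $F_X(z)>0$, and fix $R\subseteq[n]$. For a selection $J$ with no
blank, let $T(J)=\{b:J_b\in R\}$. Let $J^R$ be $J$ with these entries made
blank, so that $J^R$ avoids $R$.

A selection $J'$ with $t$ blanks equals $J^R$ for at most $k^t$ such $J$. Each
of them has $|T(J)|=t$ and $\pi(J)=q^m$. Since $kq\le1$,
\[
\sum_{J:\,J^R=J'}\theta^{t}\pi(J)\le\theta^tk^tq^m\le\theta^tq^{m-t}=\pi(J').
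\]
Multiply by $f_{X_{J'}}(z)$ and sum over the $J'$ that avoid $R$. This gives
\[
F_{X,R}(z)\ \ge\sum_{J\text{ with no blank}}
\pi(J)\,e^{-2L|T(J)|}\,f_{(X_J)^{T(J)}}(z).
\]
Keep only the terms with $f_{X_J}(z)>0$ and $(J,z)\in\good$. In these terms
$u_i(z)>0$ for all $i\in J$. Applying~\eqref{eq:good} with $T=T(J)$, we obtain
\[
\frac{F_{X,R}(z)}{F_X(z)}\ \ge\ \E\big[\mathbf 1_\good\,e^{-W}\mid Z=z\big],
\qquad
W=\kappa\sum_{i\in R:\,u_i(z)>0}\frac{\mathbf 1\{i\in J\}}{u_i(z)} .
\]
By the definition of $u_i$,
\[
\E[W\mid Z=z]\le\kappa q|R|\le\eps|R|/4 .
\]
Let $p(z)=\Prob[\good\mid Z=z]$, and suppose that $p(z)\ge1/2$. As $W\ge0$, we
have $\E[W\mid\good,Z=z]\le\eps|R|/2$. Jensen's inequality yields
\[
\frac{F_{X,R}(z)}{F_X(z)}\ \ge\ p(z)\,e^{-\eps|R|/2}.
\]
The number $p(z)$ does not depend on $R$. Thus $g_X(z)\ge p(z)F_X(z)$ whenever
$p(z)\ge1/2$, and so $g_X\ge(2p-1)F_X$ everywhere. Integrating,
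$a_X\ge1-2\,\Prob[\good^c]$.

By Lemma~\ref{lem:renorm}, $B(X)$ is within $2\,\Prob[\good^c]$ of $F_X$. Given
that $J$ has no blank, $Z$ has the law of $A(\Phi X)$. Hence $F_X$ is within
$m\theta\le\beta$ of that law.
\end{proof}

\section{Proof of Theorem~\ref{thm:curve}}
\label{app:curve}

\begin{proof}[Proof of (a)]
If $M<\infty$, first replace the output of $A$ by a uniformly random one with
probability $\beta$. This moves each $P_S$ by at most $\beta$. It preserves
$\varphi$-privacy, because $\varphi$ is concave and $\varphi(t)\ge t$. All
density ratios are now at most $M/\beta$.

We claim that for every $S$ and every $T$ of size $j\ge1$,
\begin{equation}
\label{eq:curvetail}
P_S\Big(\ln\frac{f_S}{f_{S^T}}>H(\ell j)+L\Big)\le e^{-Lj}.
\end{equation}
Let $r=e^{H(\ell j)}$, which is finite since $N(\ell m)<\infty$. If $r=M$, the
event is empty. Otherwise $r+1\le M$, and so
$\varphi^{(\ell j)}(1/(r+1))<1/2$. The iterates increase, and $\varphi$ at least
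doubles any number below $1/2$. Therefore
\[
\varphi^{(j)}\big(1/(r+1)\big)\le2^{-(\ell-1)j}\le e^{-Lj},
\]
where we used $L>3$. The event $\{f_S>(r+1)f_{S^T}\}$ has probability at most
$1/(r+1)$ under $P_{S^T}$. Applying $\varphi$-privacy $j$ times bounds its
probability under $P_S$ by $e^{-Lj}$. Since $\ln(r+1)\le H(\ell j)+L$, this
proves~\eqref{eq:curvetail}.

Put $K=N(\ell m)/m$. Then $H(\ell j)\le Kj$ for $j\le m$. Also
$K\ge\ell H(1)\ge2L$, because $H(1)\ge\ln4$. By Remark~\ref{rem:union}, except
with probability $\beta$, the left side of~\eqref{eq:good} is at most
$(K+3L)|T|\le\frac52K|T|$ for all $T$.

The hypothesis on $\varphi$ gives $\int(f_{S'}-ef_{S''})_+\le\beta/m$ for all
neighbors. By Lemma~\ref{lem:post}(b), $\max_bU_b\le4e$ except with probability
$2\beta$. Counting also the chance of a blank, we get
$\Prob[\good^c]\le4\beta$ for $\kappa=10eK$. Apply Theorem~\ref{thm:trunc} with
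$k=\lceil4\kappa/\eps\rceil$. The distance to the original $A(\Phi X)$ is at
most $10\beta\le\gamma$, and $n=mk=O(N(\ell m)/\eps)$.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $j\le m$ with $H(j)>20\eps nj/m$. We have $H(9j)\ge H(j)$, and
$H(9j)\ge\ln2^{10}$ because $\varphi^{(9)}(2^{-10})\ge1/2$. So there is an
integer $r$ with
\[
2^{10}\le r\le M,\qquad\ln r>20\eps nj/m,\qquad\varphi^{(9j)}(1/r)\ge\tfrac12 .
\]
Let $\D=\{0,1,\dots,r\}$ and $\psi(t)=\frac34t+\frac14\varphi(t)$. If
$x\in[r]$ occurs $c_x$ times in the database, give it the weight
$w_x=\psi^{(c_x)}(1/r)$. The mechanism $A$ outputs $x$ with probability
$w_x/W$, where $W=\sum_{x\in[r]}w_x\ge1$.

\emph{$A$ is $\varphi$-private.}
When one record is replaced, at most one weight $w_x$ increases, by at most
$\varphi(w_x)/4$. At most one weight decreases, by at most $1/4$. The new total
is thus at least $\frac34W$. Let $E$ be an event of old probability $t$. We may
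assume $t\le1/2$, since otherwise $\varphi(t)=1$. The old weight of $E$ is
$Wt\le W\varphi(t)/2$. If $x\in E$, concavity gives
$\varphi(w_x)\le W\varphi(w_x/W)\le W\varphi(t)$. So the new weight of $E$ is at
most $\frac34W\varphi(t)$, and its new probability is at most $\varphi(t)$.

\emph{$A$ finds a frequent item.}
We have $\psi\ge\varphi/4$, and $\psi(t)\ge\frac54t$ for $t\le1/2$. As
$(5/4)^7>4$, it follows that $\psi^{(8)}(t)\ge\min\{\varphi(t),1/2\}$. By
induction, $\psi^{(72j)}(1/r)\ge1/2$. Hence a database with at least $72j$
copies of $x$, and zeros elsewhere, yields $x$ with probability at least $1/3$.
Let $\mu_x$ put mass $j/m$ on $x$ and the rest on $0$. By the Chernoff bound,
$150m$ draws contain fewer than $72j$ copies with probability at most
$e^{-150/8}$. So $A$ outputs $x$ under $\mu_x$ with probability at least $0.33$.

\emph{Packing.}
An $\eps$-DP simulator within $1/10$ outputs $x$ under $\mu_x^n$ with
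probability at least $0.23$. By Markov's inequality, its input has more than
$10nj/m$ nonzero records with probability at most $0.1$. On the database of
zeros, it therefore outputs each $x\in[r]$ with probability at least
\[
0.13\,e^{-10\eps nj/m}\ge0.13/\sqrt r .
\]
These probabilities sum to at least $0.13\sqrt r>1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Take $\varphi(t)=\min\{1,et+\delta\}$. Then
\[
\min\{1,e^{j-1}\delta\}\le\varphi^{(j)}(t)\le e^j(t+\delta).
\]
So $H(j)\le j+\ln4$ for $j\le\ln(1/(4\delta))$, while $H(j)=\ln M$ for
$j\ge\ln(1/\delta)+1$. We always have $\ln4\le H(j)\le\ln M$, and here
$\delta\le1/13$. Thus $N(m')=O(m'(1+\ln M/\ln(1/\delta)))$ for every $m'$, with
a matching lower bound when $m'\ge\ln(1/\delta)+2$. Use part (a), and then part
(b) with $\lfloor m/150\rfloor$ in place of $m$, ignoring any leftover records.
\end{proof}

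\section{Proof of Theorem~\ref{thm:stable}}
\label{app:stable}

Take $\kappa=4e(K+3L)$ and $k=\lceil4\kappa/\eps\rceil$. The resulting mechanism
$B$ does not depend on $\mu$. Let $A$ be $(K,\beta/m)$-stable under $\mu$, and
include $X\sim\mu^n$ in all probabilities.

Given that $J$ has no blank, $S=X_J$ has law $\mu^m$. The second condition in
Definition~\ref{def:stable}, Markov's inequality and Remark~\ref{rem:union} show
that
\[
\ln\frac{f_S(Z)}{f_{S^T}(Z)}\le(K+L)|T|\qquad\text{for all }T,
\]
except with probability $\beta$.

Now consider the pair $(S',S'')$ in Lemma~\ref{lem:post}(b). If the two draws
pick the same position, the integral is zero. If they pick different positions
and no other entry of $J$ is blank, the pair has the law of $(S,S^{(b)})$ in
Definition~\ref{def:stable}. The integral never exceeds one. Hence
\[
\Prob[U_b>4e]\le2(\beta/m+m\theta)\le4\beta/m .
\]
Altogether $\Prob[\good^c]\le\beta+\beta+4\beta$. Averaging the conclusion of
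Theorem~\ref{thm:trunc} over $X$ gives
$\TV(B(\mu^n),A(\mu^m))\le13\beta=\gamma$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

\emph{Privacy.}
Fix a transcript $z$. Each $V_i$ is then a function of $x_i$ alone. For
$w\in[0,1]^n$ let
\[
Q(w)=\frac{1}{2\sigma^2}\Big\|z-\sum_iw_iV_i\Big\|_2^2 .
\]
By the chain rule, the transcript on $I$ has density $c\,e^{-Q(\mathbf 1_I)}$,
where $c$ does not depend on the data. For $y$ supported on $I$, expanding the
square gives $Q(\mathbf 1_I-y)-Q(\mathbf 1_I)=h^Ty+\frac12y^TG_Iy$. Therefore
\[
Q(\mathbf 1_I)+\Psi_I
=\max_{y\in[0,1]^I}\Big\{Q(\mathbf 1_I-y)-\sum_{j\in I}(y_j+y_j^2)\Big\}.
\]
Let $i\in I$ and $I'=I\setminus\{i\}$. Restricting the maximum to $y_i=1$ shows
that
\[
Q(\mathbf 1_I)+\Psi_I\ \ge\ Q(\mathbf 1_{I'})+\Psi_{I'}-2 .
\]
Moreover, $G_{I'}$ is a principal submatrix of $G_I$, so $I'$ passes the norm
test whenever $I$ does. Let $p_I(z)$ be the sub-density of accepted transcripts
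given $I$. Allowing a factor $e$ for the error in $\hat\Psi$, we conclude that
$p_I\le e^3p_{I'}$.

A trial has accepted sub-density $g_X=\E\,p_I$. The function
$\bar p=\E[p_I\mid i\notin I]$ does not depend on $x_i$, and
\[
(1-q_0)\,\bar p\ \le\ g_X\ \le\ (1-q_0+e^3q_0)\,\bar p .
\]
So changing $x_i$ changes $g_X$ by a factor of at most
$1+e^3q_0/(1-q_0)\le e^{\eps/2}$. Lemma~\ref{lem:renorm} gives privacy.

\emph{Accuracy.}
Suppose that $\|G_I\|_2\le1$ and that $h_i\le1$ for all $i\in I$. Then the
objective in~\eqref{eq:qp} is nonpositive, so $\hat\Psi=0$ and the trial
accepts. Given $I$,
\[
h_i=\sigma^{-2}\sum_t\big\langle v_t(x_i;z_1,\dots,z_{t-1}),\,\xi_t\big\rangle .
\]
Each $\xi_t$ is independent of the earlier rounds, so
$\E\exp(\lambda h_i-\lambda^2(G_I)_{ii}/2)=1$ for every $\lambda$. With
$\lambda=2\ln(n/\beta)$, Markov's inequality gives
\[
\Prob\big[h_i>1,\ (G_I)_{ii}\le1/\lambda\big]\le e^{-\lambda/2}=\beta/n .
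\]
Thus $1-a_X\le\eta(X)+\beta$, and Lemma~\ref{lem:renorm} bounds the distance by
$\eta(X)+2\beta$.

\emph{Running time.}
The stopping rule allows at most $1/\beta$ trials in expectation. The norm test
asks whether the identity minus $G_I$ is positive semidefinite, which Gaussian
elimination decides in $O(n^3)$ operations. If the test passes, the Hessian
of the objective in~\eqref{eq:qp} has its eigenvalues in $[-2,-1]$. Run
projected gradient ascent from $y=0$ with step size $1/2$. Each step does not
decrease the objective, and at least halves the distance to the maximizer. The
gap in objective value after a step is at most the squared distance before it.
So $O(\ln n)$ steps produce a valid $\hat\Psi$. \qed

\section{Example without compression}
\label{app:example}

We verify Example~\ref{ex:nocompress}. Let $f_x$ be the density of $A$ on
$(x,0,\dots,0)$, and let $\tilde f_x\le2f_x$ be the density after truncation and
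renormalization. For each unit vector $x$, privacy gives, almost everywhere,
\[
\tilde f_0(z)\le2e^{\eps'}f_x(z)
=2e^{\eps'}f_0(z)\exp\Big(\frac{\langle x,z\rangle}{\sigma^2}-\frac1{2\sigma^2}\Big).
\]
Take the infimum over a countable dense set of unit vectors, and integrate. With
$\xi\sim N(0,I_d)$,
\[
1\le2e^{\eps'-1/(2\sigma^2)}\,\E\,e^{-\|\xi\|_2/\sigma}
\le2e^{\eps'-\E\|\xi\|_2/\sigma}.
\]
The last step is Gaussian concentration for the $1$-Lipschitz function
$\|\xi\|_2$. This function has variance at most one, so
$\E\|\xi\|_2\ge\sqrt{d-1}$, and the claim follows. \qed

\begin{thebibliography}{99}

\bibitem{BBG18} B.~Balle, G.~Barthe and M.~Gaboardi. Privacy amplification by
subsampling: tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.

\bibitem{BBDS12} J.~Blocki, A.~Blum, A.~Datta and O.~Sheffet. The
Johnson--Lindenstrauss transform itself preserves differential privacy.
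\emph{FOCS}, 2012.

\bibitem{BCSZ18} C.~Borgs, J.~Chayes, A.~Smith and I.~Zadik. Private algorithms
can always be extended. arXiv:1810.12518, 2018.

\bibitem{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei,
T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections
between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.

\bibitem{BNS18} M.~Bun, J.~Nelson and U.~Stemmer. Heavy hitters and the
structure of local privacy. \emph{PODS}, 2018.

\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy:
simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem{DRS22} J.~Dong, A.~Roth and W.~Su. Gaussian differential privacy.
\emph{J. Royal Statistical Society B}, 84(1), 2022.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating
noise to sensitivity in private data analysis. \emph{TCC}, 2006.

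\bibitem{DRV10} C.~Dwork, G.~Rothblum and S.~Vadhan. Boosting and differential
privacy. \emph{FOCS}, 2010.

\bibitem{Fit26} J.~Fitzsimons. Pure-DP statistical query release at the
conjectured square-root rate. arXiv:2607.20418, 2026.

\bibitem{GHLP12} J.~Gehrke, M.~Hay, E.~Lui and R.~Pass. Crowd-blending privacy.
\emph{CRYPTO}, 2012.

\bibitem{GKK23} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka and
C.~Zhang. User-level differential privacy with few examples per user.
\emph{NeurIPS}, 2023.

\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy.
\emph{STOC}, 2010.

\bibitem{HKM22} S.~Hopkins, G.~Kamath and M.~Majid. Efficient mean estimation
with pure differential privacy via a sum-of-squares exponential mechanism.
\emph{STOC}, 2022.

\bibitem{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova and
A.~Smith. What can we learn privately? \emph{SIAM J. Computing}, 40(3), 2011.

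\bibitem{LSS26} O.~Lev, M.~Shenfeld, V.~Srinivasan, K.~Ligett and A.~Wilson.
The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.

\bibitem{LQS12} N.~Li, W.~Qardaji and D.~Su. On sampling, anonymization, and
differential privacy, or, $k$-anonymization meets differential privacy.
\emph{ASIACCS}, 2012.

\bibitem{LWMW25} Y.~Lin, E.~Wang, Y.-A.~Ma and Y.-X.~Wang. Purifying approximate
differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

\bibitem{LT19} J.~Liu and K.~Talwar. Private selection from private candidates.
\emph{STOC}, 2019.

\bibitem{Nik23} A.~Nikolov. Private query release via the Johnson--Lindenstrauss
transform. \emph{SODA}, 2023.

\bibitem{PPS26} Pure privacy for structured problems in polynomial time.
arXiv:2612.34609, 2026.

\bibitem{RS16} S.~Raskhodnikova and A.~Smith. Lipschitz extensions for
node-private graph statistics and the generalized exponential mechanism.
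\emph{FOCS}, 2016.

\bibitem{ZLW09} S.~Zhou, K.~Ligett and L.~Wasserman. Differential privacy with
compression. \emph{ISIT}, 2009.

\bibitem{Zou26} Z.~Zou. Pure differentially private query release via Laplace
input smoothing. arXiv:2611.04721, 2026.

\end{thebibliography}

\end{document}
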